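# Can LIME Be Computed at the Price of Integrated Gradients?

Claude

*Autonomous unpublished manuscript*

**Abstract.** LIME and SHAP explain a prediction by hiding parts of the input, and their known estimators use a number of model evaluations at least linear in the number $d$ of parts. Gradient methods are far cheaper, but compute something else. We prove that the gap can be closed. For a deep network with smooth activations, the entire LIME explanation, or the entire vector of Shapley values, can be computed to Euclidean error $\epsilon$ in $\tilde O(\epsilon^{-2})$ backpropagation passes. The constant depends only on the depth and the spectral norms, and not on $d$, the width, or LIME's bandwidth. The algorithm averages integrated gradients after recentring the hidden units. Access to these units is necessary: with gradients of the model alone the optimal cost is of order $\sqrt d$, and with its values alone it is of order $d$. For ReLU networks with randomly perturbed biases, polylogarithmically many passes suffice.

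## 1 Introduction

The prediction of a deep network is often explained by giving a score to each part of its input. Perturbation methods, such as LIME (Ribeiro et al., 2016) and SHAP (Lundberg and Lee, 2017), measure what happens when parts are removed. Gradient methods, such as integrated gradients (Sundararajan et al., 2017), measure infinitesimal changes. The first kind is easier to interpret. The second is cheaper, since one backward pass returns all partial derivatives.

Given an image and a model $f$, LIME

1. cuts the image into $d$ superpixels;
2. hides random sets of superpixels and records the output of $f$;
3. returns the coefficients of a weighted linear fit to these outputs.

Garreau and Mardaoui (2021) proved that the coefficients converge to a vector $\beta^f$, which they computed for linear models and shape detectors. They also observed on deep networks that integrated gradients, with 20 gradient evaluations, select many of the superpixels that LIME selects with 1000 model evaluations.

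This raises the question that we address: can a number of backward passes independent of $d$ provably recover the LIME explanation of a deep network?

**Contributions.**

- For smooth networks, **LIME and Shapley values cost a dimension-free number of passes** (Theorem 1). At fixed depth, norm and accuracy, the running time is linear in the size of the network.
- We show that **LIME is an average of integrated gradients of a recentred network**, up to an error that vanishes uniformly in $d$ (Theorem 2).
- For **ReLU networks** with randomly perturbed biases, the number of passes is polylogarithmic (Theorem 3).
- We find the **optimal dependence on $d$ without access to hidden units**: $\sqrt d$ from gradients and $d$ from values (Theorem 4). Ordinary integrated gradients do not approximate LIME in general.

**Related work.** For Shapley values and their relatives, the best model-agnostic guarantees in Euclidean norm use about $d/\epsilon^2$ evaluations (Musco and Witter, 2025; Chen et al., 2025; Li et al., 2026). DeepSHAP (Lundberg and Lee, 2017) and the method of Ancona et al. (2019) use the structure of the network, but have no general guarantee of vanishing error. Boetius et al. (2026) obtain certified bounds by searching an exponentially large space. Agarwal et al. (2021) identify a Gaussian variant of LIME with SmoothGrad, an identity that does not apply to binary masks. The gap between gradients and finite differences also arises in activation patching (Kramár et al., 2024; Zhang et al., 2026).

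Two works are closest to ours. Andriyash et al. (2018) estimate finite differences by gradients at points with a few fractional coordinates. We use essentially their sampling distribution; the recentring and the dimension-free analysis are new, to our knowledge. Gunn (2026) predicts the effect of deleting training points from derivatives in random complex directions, assuming that the Frobenius norms of all Taylor coefficients decay geometrically. That guarantee concerns one prediction at a time, and summing it over $d$ coordinates loses a factor $\sqrt d$.

We also borrow grouped probing (Curtis et al., 1974), multilevel Monte Carlo (Giles, 2008) and smoothed analysis (Spielman and Teng, 2004). Recentring resembles the mean subtraction in batch normalization (Ioffe and Szegedy, 2015).

**Organization of the paper.** Section 2 gives the setting and Section 3 the main results. Section 4 treats ReLU networks, and Section 5 treats methods that see only values or gradients. All proofs are in the supplementary material.

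## 2 LIME for Deep Networks

Throughout, $d\ge2$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We write $z^{j\to t}$ for $z$ with its $j$th coordinate set to $t$, and $\circ$ for the entrywise product.

### 2.1 Masks and Surrogate Model

Let $\xi$ be the image, $\bar\xi$ its replacement, and $J_1,\dots,J_d$ the superpixels. For $z\in\mathbb R^d$, set
$$F(z)=f\Big(\bar\xi+\sum_{j=1}^d z_j\,(\xi-\bar\xi)\circ\mathbf 1_{J_j}\Big).$$
A *mask* is a point $z\in\{0,1\}^d$, and $|z|$ is its number of ones. With bandwidth $\nu>0$, LIME gives it the weight
$$\pi(z)=\exp\Big(-\big(1-\sqrt{|z|/d}\big)^2/(2\nu^2)\Big).$$
The limit explanation $\beta^f\in\mathbb R^d$ minimizes $\sum_z\pi(z)(F(z)-\beta_0-\beta^\top z)^2$, where the sum is over masks and the intercept $\beta_0$ is free.

### 2.2 Semivalues

The marginal contributions at a mask $z$ are
$$\Delta_j(z)=F(z^{j\to1})-F(z^{j\to0}).$$
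Let $p$ be a probability distribution on $\{0,\dots,d-1\}$. The *semivalue* $\phi^p_j$ is the mean of $\Delta_j(z)$ when $s\sim p$ and a uniformly random set of $s$ superpixels other than $j$ is visible. Uniform $p$ gives the Shapley value, $p=\mathrm{Bin}(d-1,1/2)$ the Banzhaf value, and the point mass at $d-1$ the occlusion scores.

Let $\Pi$ be the orthogonal projection onto constant vectors.

**Proposition 1 (LIME and semivalues).** *For every bandwidth there are distributions $p,q$, independent of $f$, such that $\beta^f=(I-\Pi)\phi^p+\Pi\phi^q$.*

Links between least squares and semivalues are classical (Hammer and Holzman, 1992; Ruiz et al., 1998). We prove the form that we need. From now on, an *explanation* $\Phi$ is either $\beta^f$, with any bandwidth, or any semivalue.

### 2.3 Networks

A network of depth $L$ computes $F(z)=h^{L+1}(z)\in\mathbb R$ through
$$a^0=z,\qquad h^\ell=W_\ell a^{\ell-1}+b_\ell\quad(\ell\le L+1),\qquad a^\ell_k=\sigma_{\ell,k}(h^\ell_k)\quad(\ell\le L).$$
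Put $K_\ell=\max(1,\|W_\ell\|)$. The *norm* of the network is $K_1\cdots K_{L+1}$. The masking map is absorbed into $W_1$; its operator norm is $\max_j\|(\xi-\bar\xi)\circ\mathbf 1_{J_j}\|$.

The network is *smooth* if each activation satisfies $|\sigma'|\le1$ and $|\sigma''|\le1$, with $\sigma''$ 1-Lipschitz. After rescaling the weights by a constant, this covers tanh, sigmoid, softplus, GELU and SiLU. Convolutions and average pooling are linear maps, and identity units provide skip connections. Widths are arbitrary.

A *pass* is one forward and backward sweep: one product with each $W_\ell$ and each $W_\ell^\top$, plus a constant number of operations per unit. Arithmetic is exact.

## 3 Main Results

In this section $F$ is a smooth network of depth $L$ and norm at most $\Lambda$, and
$$B=(6\Lambda^2)^{L+1}.$$

### 3.1 Cost of $\beta^f$

**Theorem 1 (Dimension-free cost).** *For every explanation $\Phi$ and every $\epsilon\in(0,1]$, a randomized algorithm returns $\hat\Phi$ with $\mathbb E\|\hat\Phi-\Phi\|^2\le\epsilon^2$ in*
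$$O\big(B^2\epsilon^{-2}\log^2(B/\epsilon)\big)$$
*passes. The implied constant is absolute.*

The error is summed over all $d$ coordinates. This is the relevant scale: an explanation of norm one may have all its entries of size $d^{-1/2}$, and a fixed entrywise tolerance would then be met by the zero vector.

The constant $B$ is exponential in the depth. Theorem 1 settles the dependence on dimension and width, but we do not claim that it gives a useful numerical budget for current architectures.

### 3.2 Expression of $\beta^f$ through Gradients

Each $\Delta_j(z)$ is an integrated gradient along one edge of the cube. Indeed, for $t$ uniform on $[0,1]^d$, the vector with entries
$$G^\infty_j=\partial_jF(z^{j\to t_j})$$
has mean $\Delta(z)$. Computing it directly takes $d$ passes, so we move along many edges at once.

Fix an integer $m\ge2$. A *fading* of $z$ replaces each coordinate, independently with probability $1/m$, by a uniform number in $[0,1]$.

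**Definition 1 (Recentred integrated gradient).** Given $z$ and $t$, compute $G^m$ as follows.

1. Store the pre-activations $h^1(z),\dots,h^L(z)$.
2. For $\ell=1,\dots,L$ in turn, draw a fresh fading $y^\ell$ of $z$. Choose $\tilde b_\ell$ so that the network with biases $\tilde b_1,\dots,\tilde b_\ell$, on input $y^\ell$, has pre-activation $h^\ell(z)$ in layer $\ell$. Call the resulting network $\tilde F$.
3. Give each $j$ an independent uniform colour $c(j)\in\{1,\dots,m\}$. Let $x^c$ agree with $t$ on the coordinates of colour $c$, and with $z$ elsewhere. Return $G^m_j=\partial_j\tilde F(x^{c(j)})$.

This takes $m+L+1$ passes.

**Theorem 2 (Accuracy of recentring).** *For every mask $z$, with $t$ uniform on $[0,1]^d$,*
$$\mathbb E\|G^\infty\|^2\le B^2\qquad\text{and}\qquad\mathbb E\|G^m-G^\infty\|^2\le B^2/m.$$

**Large bandwidth.** As $\nu\to\infty$, $\beta^f$ tends to the mean $\beta^f_\infty$ of $\Delta(z)$ over uniform masks (Garreau and Mardaoui, 2021). Averaging over such masks gives
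$$\|\beta^f_\infty-\mathbb E\,G^m\|\le B/\sqrt m .$$
This is a rigorous form of the link that they observed. Proposition 1 and Eq. (1) below extend it to every bandwidth.

**The role of recentring.** Fading about $d/m$ superpixels makes a pre-activation fluctuate by $O(m^{-1/2})$, but can shift its mean by order $\sqrt d/m$. Step 2 subtracts an independent copy of the perturbation, which removes the shift.

## 4 ReLU Networks

Theorem 1 does not cover $\sigma(x)=\max(x,0)$, because many units may lie at or near the kink. A random perturbation of the biases controls this effect.

**Theorem 3 (Perturbed ReLU networks).** *Take any ReLU network of depth $L$ and norm at most $\Lambda$, with $N$ units including its inputs. Add an independent $\mathcal N(0,\tau^2)$ variable to the bias of each hidden unit, where $\tau\in(0,1]$. Let $\Phi$ be an explanation of the resulting network. For $\epsilon\in(0,1]$, a randomized algorithm given that network achieves $\mathbb E\|\hat\Phi-\Phi\|^2\le\epsilon^2$ in at most*
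$$\big(2\Lambda\log N/(\tau\epsilon)\big)^{c_L}$$
*passes, where $c_L$ depends only on $L$. The expectation is over the perturbation and the algorithm.*

The weights are arbitrary, and $\Phi$ explains the particular network that was drawn. The perturbation is independent across units, so it does not preserve shared biases.

## 5 Explanations from Values and Gradients

A *value query* returns $F(x)$ at a chosen $x\in\mathbb R^d$. A *gradient query* also returns $\nabla F(x)$. LIME uses the first kind, while integrated gradients and SmoothGrad use the second.

**Theorem 4 (Query complexity).** *Fix an explanation $\Phi$.*

*(a) For smooth networks of depth $L$ and norm at most $\Lambda$, mean squared error $\epsilon^2\le1$ is achievable with $O(dB^2\epsilon^{-2})$ value queries, or with $O(\sqrt d\,B^2\epsilon^{-2}\log^2(B/\epsilon))$ gradient queries.*

*(b) Let $d\ge400$. Consider a randomized adaptive algorithm with a fixed query budget and mean squared error at most $1/4$ on all smooth networks of depth 3 and norm at most 125. It needs $\Omega(d)$ queries if it uses value queries, and $\Omega(\sqrt d)$ if it uses gradient queries. For ReLU networks of the same depth and norm, it needs $\Omega(d)$ gradient queries.*

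The gradient lower bounds hold even if a query reveals the germ of $F$ at $x$. They therefore cover higher derivatives and subgradients.

For the smooth networks used in the proof, exact integrated gradients from $\bar\xi$ to $\xi$ give the same score to every superpixel, while LIME is strongly correlated with a hidden random direction.

## 6 Conclusion

For smooth networks of bounded depth and norm, the cost of LIME and of Shapley values scales as $d$ from values, as $\sqrt d$ from gradients, and is constant when hidden units can be recentred.

We leave open whether ReLU networks admit a near-linear algorithm without perturbation, and how far the dependence on depth can be reduced. We have not evaluated the estimator experimentally.

---

# Supplementary material

## Organization of the supplementary material

Section A reduces explanations to marginal contributions. Section B proves Theorem 2, and Section C deduces Theorems 1 and 4(a). Sections D and E prove Theorems 3 and 4(b). Section F collects four standard facts.

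When a mask $z$ is fixed, we replace $x_j$ by $1-x_j$ wherever $z_j=1$. This preserves all norms and changes only the signs of the corresponding derivatives and differences. We may thus assume $z=0$.

## A Study of $\beta^f$

### A.1 Proof of Proposition 1

Identify masks with sets. Let $\mu$ be the probability measure proportional to $\pi$, and let $\mu_s$ be the mass of one mask of size $s$. The sequence $\mu_s$ is positive and nondecreasing. The normal equations read $\operatorname{Cov}_\mu(z)\beta^f=\operatorname{Cov}_\mu(z,F)$.

*Differences of coordinates.* Let
$$c_\mu=\mu(z_1=1,z_2=0)=\sum_{s=0}^{d-2}\binom{d-2}{s}\mu_{s+1}.$$
Subtracting two normal equations and using exchangeability gives
$$c_\mu(\beta_i^f-\beta_j^f)=\sum_{T\not\ni i,j}\mu_{|T|+1}\big(F(T\cup i)-F(T\cup j)\big).$$
Set $w_0=0$ and $w_s=\mu_s/c_\mu-w_{s-1}$ for $1\le s\le d-1$. By monotonicity and induction, $0\le w_s\le\mu_s/c_\mu$. Put $p_s=\binom{d-1}{s}w_s$. Pascal's identity gives
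$$\sum_sp_s=\sum_{s=0}^{d-2}\binom{d-2}{s}(w_s+w_{s+1})=1.$$
By the definition of a semivalue,
$$\phi_i^p-\phi_j^p=\sum_{T\not\ni i,j}(w_{|T|}+w_{|T|+1})\big(F(T\cup i)-F(T\cup j)\big)=\beta^f_i-\beta^f_j.$$
Hence $(I-\Pi)\beta^f=(I-\Pi)\phi^p$.

*Mean of the coordinates.* Let $\bar F(s)$ be the mean of $F$ over masks of size $s$. Summing the normal equations gives
$$\frac1d\sum_j\beta_j^f=\frac{\operatorname{Cov}_\mu(|z|,\bar F(|z|))}{\operatorname{Var}_\mu|z|}=\sum_{s=0}^{d-1}q_s\big(\bar F(s+1)-\bar F(s)\big),$$
where $q_s=\operatorname{Cov}_\mu(|z|,\mathbf 1_{|z|>s})/\operatorname{Var}_\mu|z|$. These numbers are nonnegative and sum to one. Moreover, $\bar F(s+1)-\bar F(s)$ is the mean of $F(T\cup j)-F(T)$ over pairs with $|T|=s$ and $j\notin T$. Thus $\Pi\beta^f=\Pi\phi^q$. ∎

### A.2 One mask for all coordinates

Draw $s\sim p$, choose the size $s$ or $s+1$ with a fair coin, and draw a uniform mask $z$ of that size. Put $\omega_j=\frac{2d}{d+1}\mathbf 1_{|z|-z_j=s}$. Given $s$, a prescribed pattern with $s$ ones outside $j$ has probability
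$$\frac12\binom ds^{-1}+\frac12\binom d{s+1}^{-1}=\frac{d+1}{2d}\binom{d-1}s^{-1}.$$
Therefore
$$\phi^p=\mathbb E[\omega\circ\Delta(z)],\qquad 0\le\omega_j\le2.\tag{1}$$

## B Study of $G^m$

### B.1 Increment matrices

Consider the weights and activations of $F$, with arbitrary biases, at an arbitrary base point $u$. For $t\in[0,1]$, let $D^\ell(t)$ have columns $h^\ell(u+te_j)-h^\ell(u)$, and let $P^\ell(t)$ be its derivative in $t$. Writing $h^\ell$ for $h^\ell(u)$, we have $P^1=W_1$ and
$$D^\ell(t)=\int_0^tP^\ell,\qquad P^{\ell+1}=W_{\ell+1}Y^\ell,\qquad Y^\ell_{kj}=\sigma_{\ell,k}'(h^\ell_k+D^\ell_{kj})P^\ell_{kj}.\tag{2}$$
So these matrices depend on the biases and on $u$ only through $h=(h^1,\dots,h^L)$. Set $\Lambda_\ell=K_1\cdots K_\ell$ and $\Gamma=\Lambda(2\Lambda)^L\le B$.

**Lemma 1 (Size of the increments).** *For all $h$, $t$ and $\ell\le L+1$, the columns of $P^\ell$ and $D^\ell$ have norm at most $\Lambda$. Both matrices have operator norm at most $\gamma_\ell:=\Lambda_\ell(2\Lambda)^{\ell-1}\le\Gamma$.*

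*Proof.* Bounds on $P^\ell$ pass to $D^\ell$ by integration. The column bound follows from (2) and $|\sigma'|\le1$. Next,
$$Y^\ell=\operatorname{diag}(\sigma'(h^\ell))P^\ell+M,\qquad |M_{kj}|\le|D^\ell_{kj}||P^\ell_{kj}|.$$
Fact 1 gives $\|M\|\le\Lambda\|P^\ell\|$. Hence $\|P^{\ell+1}\|\le2\Lambda K_{\ell+1}\|P^\ell\|$. ∎

### B.2 Stability

The next lemma asks only that each unit be perturbed slightly in mean square. The perturbation of a whole layer may have large norm.

**Lemma 2 (Stability).** *Let $h$ be deterministic and $\tilde h=h+U$, where $\mathbb E(U^\ell_k)^2\le\delta^2$ for every hidden unit. No independence is assumed. The corresponding matrices satisfy, for every $t$,*
$$\mathbb E\|\tilde P^{L+1}(t)-P^{L+1}(t)\|^2\le4\Lambda^2(3\Lambda)^{2L}\delta^2.$$

*Proof.* For a random matrix $M$, define the seminorm
$$[M]=\sup_{\|v\|\le1}\big(\mathbb E\|M^\top v\|^2\big)^{1/2},$$
where $v$ is deterministic. Then $[WM]\le\|W\|[M]$ for deterministic $W$. In the situation of Fact 1, taking expectations gives $[M]\le\Lambda[C]$.

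Let $\mathrm{err}_\ell=\sup_t[\tilde P^\ell(t)-P^\ell(t)]$. Minkowski's inequality gives $[\tilde D^\ell(t)-D^\ell(t)]\le\mathrm{err}_\ell$. Dropping indices, we have entrywise
$$\begin{aligned}\tilde Y-Y={}&\sigma'(h)(\tilde P-P)\\&+\big(\sigma'(h+D)-\sigma'(h)\big)(\tilde P-P)\\&+\big(\sigma'(\tilde h+\tilde D)-\sigma'(\tilde h+D)\big)\tilde P\\&+\big(\sigma'(\tilde h)-\sigma'(h)\big)\tilde P\\&+\Big(\int_0^D\big(\sigma''(\tilde h+x)-\sigma''(h+x)\big)\,dx\Big)\tilde P.\end{aligned}$$

The first term has seminorm at most $\mathrm{err}_\ell$, because $h$ is deterministic. The second and third are bounded entrywise by $|D||\tilde P-P|$ and $|\tilde P||\tilde D-D|$. Each has seminorm at most $\Lambda\,\mathrm{err}_\ell$.

For the last two, take any random vector $y$ with $|y_k|\le|U_k|$. Lemma 1 gives
$$\mathbb E\|\tilde P^\top(y\circ v)\|^2\le\gamma_\ell^2\sum_kv_k^2\,\mathbb EU_k^2,$$
so $[\operatorname{diag}(y)\tilde P]\le\gamma_\ell\delta$. This bounds the fourth term. The fifth is bounded entrywise by $|D||\operatorname{diag}(U)\tilde P|$, so its seminorm is at most $\Lambda\gamma_\ell\delta$.

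Consequently $\mathrm{err}_1=0$ and
$$\mathrm{err}_{\ell+1}\le K_{\ell+1}\big(3\Lambda\,\mathrm{err}_\ell+\Lambda_\ell(2\Lambda)^\ell\delta\big).$$
By induction, $\mathrm{err}_{\ell+1}\le2\Lambda_{\ell+1}\Lambda^\ell(3^\ell-2^\ell)\delta$. The last matrix has a single row, which gives the claim. ∎

### B.3 Size of the perturbation

Let $u$ have independent coordinates, uniform on $[0,1]$ with probability $\rho\le1/2$ and zero otherwise. Since $u^{j\to0}$ is independent of $u_j$,
$$\mathbb E\,\psi(u^{j\to0})=\frac{\mathbb E[\mathbf 1_{u_j=0}\,\psi(u)]}{1-\rho}\tag{3}$$
for every integrable $\psi$. For $\psi\ge0$, this is at most $2\,\mathbb E\psi(u)$.

**Lemma 3 (Fluctuation and shift).** *For any fixed biases and any pre-activation $H=h^\ell_k$,*
$$\operatorname{Var}H(u)\le2\rho\Gamma^2,\qquad|\mathbb EH(u)-H(0)|\le2\rho\sqrt d\,\Gamma.$$

*Proof.* Let $D$ be the increment matrix of layer $\ell$ at $u$. Its rows have norm at most $\Gamma$. By Fact 2 and (3),
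$$\begin{aligned}\operatorname{Var}H(u)&\le\rho\sum_j\int_0^1\mathbb E\big(H(u^{j\to t})-H(u^{j\to0})\big)^2dt\\&\le2\rho\int_0^1\mathbb E\sum_jD_{kj}(t)^2\,dt\le2\rho\Gamma^2.\end{aligned}$$
Differentiating the product law of $u$ and using (3) again,
$$\frac{d}{d\rho}\mathbb EH(u)=\frac1{1-\rho}\int_0^1\mathbb E\sum_j\mathbf 1_{u_j=0}D_{kj}(t)\,dt.$$
This is at most $2\sqrt d\,\Gamma$ in absolute value. Integrate from $0$ to $\rho$. ∎

### B.4 Proof of Theorem 2

Take $z=0$, and let $h$ be the pre-activations of $F$ at $0$. By Lemma 1,
$$\mathbb E\|G^\infty\|^2=\int_0^1\|P^{L+1}(t)\|^2dt\le B^2.$$

Let $u$ be a fading independent of $y^1,\dots,y^L$, and let $\tilde h=h+U$ be the pre-activations of $\tilde F$ at $u$. By the choice of $\tilde b_\ell$,
$$U^\ell=W_\ell\tilde a^{\ell-1}(u)-W_\ell\tilde a^{\ell-1}(y^\ell).$$
The function $\tilde a^{\ell-1}$ depends only on $y^1,\dots,y^{\ell-1}$. Given these, the two terms are independent and identically distributed. Lemma 3 with $\rho=1/m$ yields
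$$\mathbb E(U_k^\ell)^2\le4\Gamma^2/m.\tag{4}$$

For each $j$, given $t_j$ and $\tilde F$, the point $x^{c(j)}$ has the law of $u^{j\to t_j}$. By (3), Lemma 2 and (4),
$$\begin{aligned}\mathbb E\|G^m-G^\infty\|^2&=\sum_j\int_0^1\mathbb E\big(\partial_j\tilde F(u^{j\to t})-\partial_jF(te_j)\big)^2dt\\&\le2\int_0^1\mathbb E\|\tilde P^{L+1}(t)-P^{L+1}(t)\|^2dt\\&\le32\Lambda^4(6\Lambda^2)^{2L}/m\le B^2/m.\end{aligned}\tag{5}$$
∎

## C Study of $\hat\Phi$

### C.1 Proof of Theorem 1

By Proposition 1, it suffices to estimate a semivalue with mean squared error $\epsilon^2/2$.

Let $n$ be the least integer with $2^n\ge56B^2/\epsilon^2$, and put $G^1=0$. For $1\le i\le n$, draw $(z,\omega)$ as in (1) and $t$ uniformly, and form
$$Z_i=\omega\circ\big(G^{2^i}-G^{2^{i-1}}\big),$$
with the same $z$ and $t$ in both terms. Comparing each term with $G^\infty$, Theorem 2 gives
$$\mathbb E\|Z_i\|^2\le4(1+\sqrt2)^2B^22^{-i}\le24B^22^{-i}.$$

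Average $n2^{n-i}$ copies of $Z_i$ and sum these averages over $i$, all copies being independent. The total variance is at most $24B^22^{-n}$. The mean telescopes to $\mathbb E[\omega\circ G^{2^n}]$, whereas $\phi^p=\mathbb E[\omega\circ G^\infty]$. So the squared bias is at most $4B^22^{-n}$, and the mean squared error is at most $28B^22^{-n}\le\epsilon^2/2$.

Since $n\ge L+1$, the number of passes is at most
$$\sum_{i=1}^nn2^{n-i}\big(2^{i+1}+2L+2\big)\le4n^22^n.$$
This is the stated bound. ∎

### C.2 Proof of Theorem 4(a)

With value queries, $\Delta(z)$ costs $d+1$ queries and has norm at most $B$ by Lemma 1. Average $O(B^2/\epsilon^2)$ samples in (1).

With gradient queries, omit steps 1 and 2 of Definition 1, so that $\tilde F=F$, and use $m\lceil\sqrt d\rceil$ colours. Lemma 3 with $\rho=1/(m\lceil\sqrt d\rceil)$ gives
$$\mathbb E(U_k^\ell)^2\le2\Gamma^2/m+4\Gamma^2/m^2\le4\Gamma^2/m.$$
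Thus (4) and (5) still hold, and Section C.1 applies with its cost multiplied by $\lceil\sqrt d\rceil$. ∎

## D Study of ReLU networks

Here $\sigma$ is the ReLU, $\sigma'=\mathbf 1_{(0,\infty)}$, and the hidden biases are $b_\ell+\tau g^\ell$ with independent standard Gaussian vectors $g^\ell$. Fix a mask, taken to be $0$, and write $h^\ell=h^\ell(0)$. Let $\eta\in(0,1]$ and set
$$\lambda=2^L\Lambda,\qquad\theta=\Big(\frac{32\Lambda}{\tau}\sqrt{\log(N/\eta)}\Big)^3,\qquad\zeta=10\lambda^2\sqrt\theta.$$

### D.1 A smooth substitute

Let $\kappa_\eta(x)=\eta^{-1}(1-|x|/\eta)_+$ and $\sigma_\eta=\sigma*\kappa_\eta$. Define
$$R(x,\delta)=\sigma(x+\delta)-\sigma(x)-\sigma'(x)\delta,\qquad R_\eta(\cdot,\delta)=R(\cdot,\delta)*\kappa_\eta.$$
The *substitute* at this mask has the same weights, zero biases, and activations
$$\varphi_{\ell,k}(\delta)=\sigma'(h_k^\ell)\,\delta+R_\eta(h_k^\ell,\delta).$$
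These are explicit piecewise cubic functions, with $\varphi(0)=0$, $|\varphi'|\le2$ and $\varphi''(\delta)=\kappa_\eta(h^\ell_k+\delta)$.

Rewrite the substitute with activations $x\mapsto\varphi(\eta x)/(2\eta)$ and weights $W_1/\eta,\,2W_2,\dots,2W_L,\,2\eta W_{L+1}$. It is then a smooth network of norm at most $\lambda/\eta$.

Let $D^\ell$ and $\bar D^\ell$ be the increment matrices at $t=1$ of the ReLU network and of the substitute. Both are functions of $h^1,\dots,h^{\ell-1}$, and their columns have norm at most $\lambda$. We have $D^1=\bar D^1=W_1$ and
$$D^{\ell+1}=W_{\ell+1}\big(\sigma'(h_k^\ell)D^\ell_{kj}+R(h^\ell_k,D^\ell_{kj})\big)_{kj}.\tag{6}$$
The same recursion holds for $\bar D$, with $R_\eta$ in place of $R$.

**Proposition 2 (Accuracy of the substitute).** $\mathbb E\|D^{L+1}-\bar D^{L+1}\|^2\le\eta\,\zeta^{2L+2}$.

We first record some elementary bounds. The function $R(\cdot,\delta)$ is a triangle of height $|\delta|$, supported between $0$ and $-\delta$. It has integral $\delta^2/2$ and total variation $2|\delta|$. Also, $R$ is 1-Lipschitz in $\delta$. Hence $A=R(\cdot,\delta)-R(\cdot,\delta')$ satisfies
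$$\|A\|_\infty\le|\delta-\delta'|,\quad\|A\|_1\le|\delta-\delta'|(|\delta|+|\delta'|),\quad\|A\|_2^2\le|\delta-\delta'|^2(|\delta|+|\delta'|).\tag{7}$$
Convolution with $\kappa_\eta$ does not increase these norms, so (7) also holds for $R_\eta$.

Now take $A=R(\cdot,\delta)-R_\eta(\cdot,\delta)$. The total variation bound gives $\|A\|_1\le2\eta|\delta|$. Moreover $A=Q'$ for the compactly supported function $Q(x)=\int\kappa_\eta(s)\int_{x-s}^xR(y,\delta)\,dy\,ds$. It follows that
$$\|A\|_\infty\le|\delta|,\qquad\|A\|_1\le\delta^2,\qquad\|A\|_2^2\le2\eta\delta^2,\qquad\|Q\|_1\le\eta\delta^2/2.\tag{8}$$

### D.2 One layer given the others

Fix $\ell\le L$. Let $\mathcal H$ be generated by all hidden layers $h^i$ with $i\ne\ell$, and write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal H]$.

**Lemma 4 (Conditional regularity).** *There is an $\mathcal H$-measurable $\Theta$ with $\mathbb P(\Theta>\theta)\le\eta/N$ and the following property. Let $A_k$ be bounded, compactly supported functions, which may depend on $\mathcal H$. Then*
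$$\mathbb E'\Big(\sum_kA_k(h_k^\ell)\Big)^2\le\Theta\Big(\sum_k\|A_k\|_2^2+2\Big(\sum_k\|A_k\|_1\Big)^2\Big).$$
*If $A_k=Q_k'$ with $Q_k$ compactly supported, the last term may be replaced by $6(\sum_k\|Q_k\|_1)(\sum_k\|A_k\|_1)$.*

*Proof.* The layers form a Markov chain. Given $\mathcal H$, the vector $h=h^\ell$ therefore has density proportional to $e^{-V}$, where $V=(\|g^\ell\|^2+\|g^{\ell+1}\|^2)/2$. Here
$$g^\ell=\frac{h-W_\ell a^{\ell-1}-b_\ell}{\tau},\qquad g^{\ell+1}=\frac{h^{\ell+1}-W_{\ell+1}\sigma(h)-b_{\ell+1}}{\tau}$$
are viewed as functions of $h$. For $\ell=L$, set $g^{\ell+1}=0$ instead. Define
$$T=\frac{2\Lambda}\tau+\frac1\tau\max_k\Big(|g_k^\ell|+|(W_{\ell+1}^\top g^{\ell+1})_k|\Big),\qquad\Theta=\mathbb E'T^3.$$
Then $T\ge1$. Almost everywhere, $|\partial_kV|\le T$ and $|\partial_kT|\le(1+\Lambda^2)/\tau^2\le T^2$.

Unconditionally, $T$ involves at most $2N$ centred Gaussians of variance at most $\Lambda^2$. For $r\ge\log N$, their largest absolute value has $L^r$ norm at most $(2N)^{1/r}\Lambda\sqrt r\le2e\Lambda\sqrt r$. Thus $\|T\|_{L^r}\le13\Lambda\sqrt r/\tau$. With $r=\log(N/\eta)$, Jensen's inequality gives $\|\Theta\|_{L^r}\le\|T\|_{L^{3r}}^3\le\theta/e$. Markov's inequality gives the tail bound.

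Let $A\ge0$ be bounded and integrable, with primitive $\mathcal A(x)=\int_{-\infty}^xA$. Let $Z\ge0$ be a bounded function of the coordinates other than $h_k$. The density is locally Lipschitz with Gaussian decay, so integration by parts in $h_k$ gives, for $i=0,1,2$,
$$\begin{aligned}\mathbb E'[A(h_k)ZT^i]&=\mathbb E'\big[\mathcal A(h_k)Z\,(T^i\partial_kV-iT^{i-1}\partial_kT)\big]\\&\le(i+1)\|A\|_1\,\mathbb E'[ZT^{i+1}].\end{aligned}$$
One application gives $\mathbb E'A_k(h_k)^2\le\Theta\|A_k\|_2^2$. For $k\ne l$, two applications give $\mathbb E'|A_k(h_k)A_l(h_l)|\le2\Theta\|A_k\|_1\|A_l\|_1$. If $A_k=Q_k'$, we integrate by parts once beforehand:
$$|\mathbb E'A_k(h_k)A_l(h_l)|\le\mathbb E'\big[|Q_k(h_k)||A_l(h_l)|\,T\big]\le6\Theta\|Q_k\|_1\|A_l\|_1.$$
Expanding the square concludes. ∎

### D.3 Proof of Proposition 2

We now let test vectors depend on later layers. Let $\mathcal G_\ell$ be generated by $h^\ell,\dots,h^L$, with $\mathcal G_{L+1}$ trivial. Define
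$$[M]_\ell=\sup_v\big(\mathbb E\|M^\top v\|^2\big)^{1/2},$$
where $v$ is $\mathcal G_\ell$-measurable and $\|v\|\le1$. For any such $v$,
$$\mathbb E\sum_kv_k^2\|M^\top e_k\|^2\le[M]_\ell^2.\tag{9}$$
To see this, test against the basis vector that maximizes $\mathbb E[\|M^\top e_k\|^2\mid\mathcal G_\ell]$.

We prove by induction that $[D^\ell]_\ell\le\zeta^\ell$ and $[D^\ell-\bar D^\ell]_\ell\le\sqrt\eta\,\zeta^\ell$. Both hold for $\ell=1$. Assume them at level $\ell\le L$, drop the layer index, and put
$$\begin{aligned}M^0_{kj}&=R(h_k,D_{kj}),\\M^1_{kj}&=R_\eta(h_k,D_{kj})-R_\eta(h_k,\bar D_{kj}),\\M^2_{kj}&=R(h_k,D_{kj})-R_\eta(h_k,D_{kj}).\end{aligned}$$
Let $v$ be $\mathcal G_{\ell+1}$-measurable with $\|v\|\le1$. Then $v$, $D$ and $\bar D$ are all $\mathcal H$-measurable, so Lemma 4 applies to each column. By (7), (8), Cauchy–Schwarz and the column bounds,
$$\begin{aligned}\mathbb E'\Big(\sum_kv_kM^1_{kj}\Big)^2&\le\Theta\,(2\lambda+8\lambda^2)\sum_kv_k^2(D_{kj}-\bar D_{kj})^2,\\\mathbb E'\Big(\sum_kv_kM^2_{kj}\Big)^2&\le\Theta\,\eta\,(2+3\lambda^2)\sum_kv_k^2D_{kj}^2.\end{aligned}$$
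The first inequality also holds for $M^0$, with $\bar D$ replaced by zero.

On $\{\Theta\le\theta\}$, we sum over $j$ and use (9). The complement has probability at most $\eta/N$. There we use that the $d\le N$ columns of $M^0$, $M^1$ and $M^2$ have norms at most $\lambda$, $2\lambda$ and $\lambda$, respectively. This yields
$$\begin{aligned}[M^0]_{\ell+1}^2&\le10\lambda^2\theta\zeta^{2\ell}+\lambda^2\eta,\\ [M^1]_{\ell+1}^2&\le\eta\,(10\lambda^2\theta\zeta^{2\ell}+4\lambda^2),\\ [M^2]_{\ell+1}^2&\le\eta\,(5\lambda^2\theta\zeta^{2\ell}+\lambda^2).\end{aligned}$$

Finally, $\sigma'(h^\ell)\circ v$ is $\mathcal G_\ell$-measurable, so it is an admissible test vector at level $\ell$. By (6),
$$\begin{aligned}[D^{\ell+1}]_{\ell+1}&\le\lambda\big(\zeta^\ell+[M^0]_{\ell+1}\big)\le5\lambda^2\sqrt\theta\,\zeta^\ell,\\ [D^{\ell+1}-\bar D^{\ell+1}]_{\ell+1}&\le\lambda\big(\sqrt\eta\,\zeta^\ell+[M^1]_{\ell+1}+[M^2]_{\ell+1}\big)\le8\lambda^2\sqrt{\theta\eta}\,\zeta^\ell.\end{aligned}$$
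This closes the induction. Level $L+1$ is the claim. ∎

### D.4 Proof of Theorem 3

Again it suffices to estimate a semivalue with mean squared error $\epsilon^2/2$. Run the estimator of Section C.1 with parameter $\epsilon/2$, replacing $F$ at each sampled mask $z$ by its substitute at $z$. That proof uses Theorem 2 only conditionally on $z$. It therefore estimates $\mathbb E[\omega\circ\bar\Delta(z)]$ with mean squared error $\epsilon^2/8$, where $\bar\Delta(z)$ denotes the marginal contributions of the substitute. The constant $B$ becomes $(6\lambda^2/\eta^2)^{L+1}$.

By (1), Jensen's inequality and Proposition 2, this target is at mean squared distance at most $4\eta\zeta^{2L+2}$ from $\phi^p$. Since $\log(N/\eta)\le(1+\log(1/\eta))\log N$,
$$4\eta\zeta^{2L+2}\le C_L\sqrt\eta\,\big(\Lambda^7\tau^{-3}\log^{3/2}N\big)^{L+1}$$
for some $C_L\ge1$ depending only on $L$. Choose $\eta$ so that the right side equals $\epsilon^2/8$. The total mean squared error is then at most $\epsilon^2/2$. For fixed $L$, both $1/\eta$ and the number of passes are polynomial in $\Lambda$, $\log N$, $1/\tau$ and $1/\epsilon$. ∎

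## E Lower bounds

### E.1 The networks

Let $\sigma$ be either the ReLU or the smooth activation $\sigma_1$ of Section D.1. Both are convex and agree with the ReLU outside $(-1,1)$. The function $S(x)=\sigma(x-1)-\sigma(x-2)$ is nondecreasing, equals $0$ for $x\le0$, and equals $1$ for $x\ge3$. We use three functions built from $\sigma$:

- $\mathrm{step}(x)=S(9x-3)$ equals $0$ for $x\le1/3$ and $1$ for $x\ge2/3$.
- $\mathrm{bump}(x)=S(9x)-S(9x-6)$ is nonnegative, vanishes at $0$ and $1$, and equals $1$ on $[1/3,2/3]$.
- $\mathrm{clip}(x)=\sigma(x+4)-\sigma(x-4)-4$ is nondecreasing and 1-Lipschitz, takes values in $[-4,4]$, and equals $x$ on $[-3,3]$.

They act coordinatewise on vectors. In the smooth case, let $\Psi(x)=d^{-1/2}\sum_j\mathrm{bump}(x_j)$. In the ReLU case, let $\Psi(x)=(2d)^{-1/2}\|M\,\mathrm{bump}(x)\|_1$, with $M$ from Fact 3. For a unit vector $\alpha$, define
$$F_\alpha(x)=\sigma\Big(\mathrm{clip}\big(\alpha^\top\mathrm{step}(x)\big)-\Psi(x)+5\Big).$$
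This is a network of depth 3. Its second layer computes $\Psi$ through $\Psi=\sigma(\Psi+1)-1$ in the smooth case, and through $|y|=\sigma(y)+\sigma(-y)$ in the ReLU case. The four weight matrices have norms at most $9\sqrt6$, $2\sqrt2$, $2$ and $1$, whose product is below 125. It is an image model with $d$ one-pixel superpixels, $\xi=\mathbf 1$ and $\bar\xi=0$.

### E.2 Proof of Theorem 4(b)

Draw $\alpha$ uniformly from the unit sphere.

*The explanation is correlated with $\alpha$.* On masks, $F_\alpha(z)=\mathrm{clip}(\alpha^\top z)+5$. So $|\Delta_j|\le|\alpha_j|$ and $\alpha_j\Delta_j\ge0$. Moreover $\Delta_j=\alpha_j$ whenever $|\alpha^\top z^{j\to0}|\le2$. Using sign symmetry and $\mathbb E\alpha_i^2\alpha_j^2=1/(d(d+2))$ for $i\ne j$,
$$\mathbb E[\alpha_j\Delta_j(z)]\ge\mathbb E\alpha_j^2-\tfrac14\mathbb E\big[\alpha_j^2(\alpha^\top z^{j\to0})^2\big]\ge\frac3{4d}.$$
Every semivalue therefore has $\|\phi^p\|\le1$ and $\mathbb E\,\alpha^\top\phi^p\ge3/4$. Since $\mathbb E\|\Pi\alpha\|\le d^{-1/2}$, Proposition 1 shows that every explanation satisfies
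$$\|\Phi\|\le\sqrt2,\qquad\mathbb E\,\alpha^\top\Phi\ge\tfrac34-\tfrac2{\sqrt d}\ge0.65.$$

*Few linear measurements do not suffice.* Suppose $\hat\Phi$ has finite mean squared error and is computed from at most $d/100$ adaptive linear measurements of $\alpha$. Condition on the internal randomness, and let $P$ be the projection of Fact 4. Then $\mathbb E(\alpha-P\alpha)^\top\hat\Phi=0$, and so
$$\big(\mathbb E\|\Phi-\hat\Phi\|^2\big)^{1/2}\ge\mathbb E(\alpha-P\alpha)^\top(\Phi-\hat\Phi)\ge0.65-\frac{\sqrt2}{10}>\frac12.$$

*A query is worth few measurements.* A value query is determined by the single measurement $\alpha^\top\mathrm{step}(x)$.

For a gradient query, note that $\Psi$ does not depend on $\alpha$. If $\Psi(x)>10$, then $F_\alpha$ vanishes near $x$. Otherwise let $J=\{j:x_j\in[1/3,2/3]\}$. We have $|J|\le10\sqrt d$ in the smooth case, and $|J|\le100/c_0^2$ in the ReLU case. The function $\mathrm{step}$ is locally constant at $x_j$ for $j\notin J$. Hence the germ of $F_\alpha$ at $x$ is determined by $\alpha^\top\mathrm{step}(x)$ and $(\alpha_j)_{j\in J}$.

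A query can thus be simulated with $1$, $O(\sqrt d)$ and $O(1)$ measurements in the three cases of the theorem. More than $d/100$ measurements are needed, which gives the three bounds. ∎

**Remark.** In the smooth case, consider the path $x=t\mathbf 1$. For $t\in[1/3,2/3]$, we have $\Psi=\sqrt d>10$ and the gradient vanishes. For other $t$, $\mathrm{step}'(t)=0$ and the gradient is a multiple of $\mathbf 1$. Integrated gradients are therefore equal on all superpixels, as claimed in Section 5.

## F Technical results

**Fact 1 (A form of Schur's product inequality).** *If $|M_{kj}|\le|A_{kj}||C_{kj}|$ and every column of $A$ has norm at most $\Lambda$, then*
$$\|M^\top v\|^2\le\Lambda^2\sum_kv_k^2\|C^\top e_k\|^2.$$

*Proof.* By Cauchy–Schwarz, $(\sum_kv_kM_{kj})^2\le\Lambda^2\sum_kv_k^2C_{kj}^2$. Sum over $j$. ∎

**Fact 2 (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).** *Let $H$ be a square-integrable function of independent variables $u_1,\dots,u_d$. If each $H_j$ is a function of the variables other than $u_j$, then $\operatorname{Var}H\le\sum_j\mathbb E(H-H_j)^2$.*

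**Fact 3 (Kashin, 1977).** *There is an absolute $c_0>0$ such that, for every $d$, some $2d\times d$ matrix $M$ with orthonormal columns satisfies $\|My\|_1\ge c_0\sqrt{2d}\,\|y\|$ for all $y$.*

**Fact 4 (Adaptive measurements).** *Let $\alpha$ be uniform on the unit sphere of $\mathbb R^d$. A deterministic algorithm making at most $n<d$ adaptive linear measurements of $\alpha$ can be simulated with exactly $n$ orthonormal ones. Let $P$ project onto their span. Given the answers, $\alpha-P\alpha$ has mean zero. Moreover $\mathbb E\|P\alpha\|^2=n/d$.*

*Proof.* Orthonormalize the measurement vectors, adding arbitrary ones if needed. By induction, after $i$ answers the unobserved component of $\alpha$ is uniform on a sphere in the remaining $(d-i)$-dimensional subspace. The next measurement removes, in expectation, a fraction $1/(d-i)$ of its squared norm. Hence $\mathbb E\|\alpha-P\alpha\|^2=\prod_{i<n}\big(1-\tfrac1{d-i}\big)=1-n/d$. ∎
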